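\documentclass[aip,amsmath,amssymb,reprint,onecolumn]{revtex4-1}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\emin}{\varepsilon_{\min}}
\newcommand{\LC}{\ell c}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Shortcuts to a limit cycle from an uncertain initial state:\\
a dichotomy for polynomial Li\'enard oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An external force can take a self-sustained oscillator from one known initial point to its limit cycle in an arbitrarily short time. We ask whether a single force, with no bound on its strength or cost, can do the same to arbitrary accuracy for a whole bounded region of initial points. We settle this question for the Li\'enard equation $\ddot x+\mu h(x)\dot x+V'(x)=F(t)$, where $\mu>0$ and $h$, $V$ are non-constant polynomials of even degree with positive leading coefficients. If $\deg V''>\deg h$, it can be done in every positive time. If $\deg V''\le\deg h$, as for the van der Pol oscillator, it cannot be done in any finite time, however small the region. In the second case, the least time needed for an accuracy $\eps$ lies between constant multiples of $\log\log\log(1/\eps)$ and $\log\log(1/\eps)$. For the van der Pol oscillator, and up to an explicit threshold time, we find exactly the least error with which a disc in the Li\'enard plane can be brought to a point. Finally, we add white noise to that oscillator. For a compactly supported initial distribution, every deterministic force then needs a time at least of order $\sqrt{\log(1/\eps)}$ to approach the steady state within $\eps$ in total variation.
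\end{abstract}

\maketitle

\begin{quotation}
A stable limit cycle attracts a whole region of the phase plane, so free relaxation works without any knowledge of the initial state. The known shortcuts to a limit cycle are much faster, but each is computed for one initial point. Here we determine when both advantages can be had at once, for Li\'enard oscillators with polynomial damping and potential. The answer depends only on whether the stiffness grows faster than the damping at large displacements. When it does not, there is a speed limit that no expenditure of work can remove: at every finite time, the error for a region of initial states stays above a positive value that is independent of the driving.
\end{quotation}

\section{Introduction}\label{sec:intro}

Shortcuts to adiabaticity\cite{STA} and swift state-to-state transformations\cite{SST} replace an infinitely long relaxation by a driven process of finite duration. Impens and Gu\'ery-Odelin\cite{Impens} brought this idea to self-sustained oscillations. R\'ios-Monje, Plata, Gu\'ery-Odelin and Prados\cite{RM24} then studied its cost for the driven Li\'enard equation
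\begin{equation}\label{eq:lienard}
 \ddot x+\mu h(x)\dot x+V'(x)=F(t),
\end{equation}
whose best known instance is the van der Pol oscillator, $h=x^2-1$, $V=x^2/2$. For trajectories that stay in the region $h\ge0$, they found that the least non-conservative work needed to reach the limit cycle in a time $t_f$ is either zero or proportional to $1/t_f$. Any connection time is thus possible at a price. The same authors later analysed the minimum time that results from bounding the force.\cite{RM25}

In all these protocols, the force depends on the initial state. An experimenter knows that state only approximately, and a population of oscillators under a common driving has no single initial state at all. A related difficulty was pointed out in Ref.~\onlinecite{Impens} for the quantum van der Pol oscillator. Its state is extended in phase space, and a perfect shortcut was considered possibly intractable. The classical problem raises the same basic question: can one force bring a region of initial states to the limit cycle in a finite time? The flow is invertible, so a region is never mapped exactly into a curve. The issue is whether the error can be made arbitrarily small at a fixed $t_f$.

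In this work, we answer the question when $h$ and $V$ are non-constant polynomials of even degree with positive leading coefficients. Theorem~\ref{thm:main} shows that there are only two possibilities. If $\deg V''>\deg h$, every bounded region can be synchronised to arbitrary accuracy in every positive time. If $\deg V''\le\deg h$, no set of positive area can be so synchronised in any finite time. In the second case, the fraction of such a set that ends within $\eps$ of the limit cycle is at most $C\eps^{\theta}$, where $C$ and $\theta=\theta(t_f)>0$ do not depend on the force. The obstruction persists if only the initial velocity is uncertain. It also forbids the perfect locking, in a finite time, of oscillators that already lie on the cycle with unknown phases. Driving is nevertheless very effective, since it can make the error decay doubly exponentially in $t_f$.

The problem belongs to ensemble control. Lie bracket conditions that allow a continuum of points, or a diffeomorphism, to be steered approximately have been given by Agrachev and Sarychev\cite{AS} and, for classes of systems with a drift, by Agrachev and Kazandjian\cite{AK} and by Beauchard and Pozzoli.\cite{BP} Populations of oscillators have also been controlled within the phase reduction.\cite{MM} On the negative side, Beauchard, Coron and Rouchon\cite{BCR} showed that analyticity obstructs the exact control of Bloch ensembles. Such an argument does not by itself exclude approximate control by ever larger inputs. Our obstruction does, and at all finite times, because we obtain a domain of analyticity that is independent of the force. The combination of a complex extension with the behaviour at infinity was used by Ilyashenko and Panov\cite{IP} for another purpose, namely counting the limit cycles of undriven Li\'enard equations.

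Our protocols borrow an idea from Ghisi, Gobbino and Haraux.\cite{GGH} They proved that two strong pulses of damping, a quarter of a period apart, make all the solutions of a \emph{linear} oscillator as small as desired in a fixed time. We produce such pulses with the force alone, through large excursions of the position, in the spirit of vibrational control.\cite{BBM,BP} For the van der Pol oscillator, the two-pulse protocol turns out to be exactly optimal for bringing a disc to a point, up to a threshold time (Theorem~\ref{thm:vdp}). By Theorem~\ref{thm:main}, no refinement of it recovers the fixed-time result of the linear theory.

The paper is organised as follows. Section~\ref{sec:model} introduces the model and the equations for the relative motion of two oscillators. The dichotomy is derived in Sec.~\ref{sec:dichotomy}: Sec.~\ref{sec:estimates} contains the estimates that hold for every force, Sec.~\ref{sec:protocols} builds the protocols, and Sec.~\ref{sec:main} combines them. Section~\ref{sec:vdp} gives sharper results for the van der Pol oscillator and discusses their physical meaning. Networks and noise are treated in Sec.~\ref{sec:general}, and Sec.~\ref{sec:conclusions} presents the conclusions. The Appendix proves a lemma on analytic functions.

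\section{Model}\label{sec:model}

Throughout, $\mu>0$, and $h$ and $V$ are real polynomials of even degree at least two, with positive leading coefficients. We assume that Eq.~\eqref{eq:lienard} with $F=0$ has a limit cycle $\Gamma$, traced by a periodic solution. Neither its uniqueness nor its stability is needed. We call the oscillator
\begin{equation}
 \text{\emph{stiff} if }\deg V''>\deg h,\qquad
 \text{\emph{soft} if }\deg V''\le\deg h.
\end{equation}
For $h=x^2-1$, the potentials $x^2/2$ and $x^2/2+x^4/4$ give soft oscillators, whereas $x^2/2+x^6/6$ gives a stiff one.

Let $\kappa=\lim_{x\to\infty}V''(x)/[\mu h(x)]\ge0$ in the soft case, and $\kappa=0$ in the stiff case. We define
\begin{equation}
 P(x)=\mu\int_0^x h(x')\,dx'-\kappa x,\qquad Q=V'-\kappa P,\qquad y=\dot x+P(x).
\end{equation}
Equation~\eqref{eq:lienard} becomes
\begin{equation}\label{eq:plane}
 \dot x=y-P(x),\qquad \dot y=-\kappa y-Q(x)+F.
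\end{equation}
The choice of $\kappa$ ensures that
\begin{equation}\label{eq:degrees}
 \deg Q<\deg P\quad\text{in the soft case}.
\end{equation}
We write $z=(x,y)$ and measure Euclidean distances in this Li\'enard plane. The change from $(x,\dot x)$ to $(x,y)$ preserves areas, and it alters small distances to a compact target by at most a constant factor. A vertical segment describes a known position and an uncertain velocity.

A \emph{protocol} is any finite signed measure $F$ on $[0,t_f]$. This includes all integrable forces, as well as the delta peaks of Ref.~\onlinecite{RM24}. Solutions exist up to $t_f$. Indeed, $U(t)=F([0,t])$ is bounded, and the time derivative of $V(x)+(y+\kappa x-U)^2/2$ equals $V'(x)[U-P(x)-\kappa x]$, which is bounded from above. The map $\varphi_F$ from the initial state to the final state is continuous and injective, and therefore open.

The initial state is only known to lie in a non-empty compact set $E$. The target $\Sigma$ is either the limit cycle $\Gamma$ or a single point $z_f$ of the plane. A point of $\Gamma$ prescribes the final phase too. We are interested in the least error and the least time,
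\begin{equation}\label{eq:emin}
 \emin(t_f)=\inf_F\,\max_{z\in E}\,\dist(\varphi_F(z),\Sigma),\qquad
 t_{\min}(\eps)=\inf\{t_f>0:\emin(t_f)\le\eps\}.
\end{equation}
We say that there is a \emph{shortcut} of duration $t_f$ if $\emin(t_f)=0$.

Consider two solutions under the same protocol. Let $X(t)$ be the position of the first one, which we call the reference, and let $\zeta=(\xi,\eta)$ be the second minus the first. The force cancels in the difference:
\begin{subequations}\label{eq:relative}
\begin{gather}
 \dot\xi=\eta-a\xi,\qquad \dot\eta=-\kappa\eta-b\xi,\\
 a=\int_0^1P'(X+u\xi)\,du,\qquad b=\int_0^1Q'(X+u\xi)\,du.
\end{gather}
\end{subequations}
Thus the protocol affects the shape of the ensemble only through the real function $X(t)$.

\section{Existence of shortcuts}\label{sec:dichotomy}

\subsection{Estimates valid for every force}\label{sec:estimates}

In this subsection, the oscillator is soft. The polynomial $P'$ has even degree and a positive leading coefficient. By Eq.~\eqref{eq:degrees}, its real part dominates $|Q'|$ at both ends of a horizontal strip of the complex plane. Hence there are finite constants $\lambda\ge1$ and $M$ with
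\begin{equation}\label{eq:constants}
 |Q'(w)|-\re P'(w)\le\lambda\quad\text{for }|\im w|\le1,\qquad
 M=\int_{-\infty}^{\infty}\max\{0,|Q'|+\kappa+1-P'\}\,dx.
\end{equation}
The first constant controls the flow for complex initial data. We write $\|\zeta\|=|\xi|+|\eta|$.

\begin{lemma}\label{lem:analytic}
For every protocol and every real $z$, the map $\zeta\mapsto\varphi_F(z+\zeta)$ extends holomorphically to $\{\zeta\in\mathbb C^2:\|\zeta\|<e^{-\lambda t_f}\}$, and
\begin{equation}\label{eq:lipschitz}
 \|\varphi_F(z+\zeta)-\varphi_F(z)\|\le e^{\lambda t_f}\|\zeta\|.
\end{equation}
This inequality also holds for real $\zeta$ of any size.
\end{lemma}

\begin{proof}
Take the solution from $z$ as the reference, and solve Eq.~\eqref{eq:relative} with complex initial data. As long as $|\im\xi|\le1$, we have $|b|-\re a\le\lambda$. For almost every such time,
\[
 \frac{d}{dt}\bigl(|\xi|+|\eta|\bigr)\le|\eta|+(|b|-\re a)|\xi|\le\lambda\bigl(|\xi|+|\eta|\bigr).
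\]
If $\|\zeta(0)\|<e^{-\lambda t_f}$, then $\|\zeta(t)\|<1$ up to $t_f$, so the condition on $\im\xi$ never fails. For real data, it holds trivially. The right hand side of Eq.~\eqref{eq:relative} is polynomial in $\zeta$ and continuous in $t$, so the solution depends holomorphically on $\zeta(0)$.
\end{proof}

The second constant shows that no force can merge two oscillators with very different velocities.

\begin{lemma}\label{lem:far}
If $\xi(0)=0$ and $\eta(0)=R>Me^{(\kappa+1)t_f}$, then $\eta(t_f)\ge Re^{-(\kappa+1)t_f}-M$ for every protocol.
\end{lemma}

\begin{proof}
For real $\xi$, the quantity $(|b|+\kappa+1-a)|\xi|$ is at most the integral of $|Q'|+\kappa+1-P'$ over the interval with endpoints $X$ and $X+\xi$. It is therefore at most $M$. Put $Z=\eta-|\xi|$. While $Z>0$, we have $\eta>0$ and
\[
 \dot Z\ge-\kappa\eta-|b||\xi|-\eta+a|\xi|
 =-(\kappa+1)Z-(|b|+\kappa+1-a)|\xi|\ge-(\kappa+1)Z-M.
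\]
Thus $Z(t)\ge Re^{-(\kappa+1)t}-M$, which stays positive up to $t_f$. Finally, $\eta\ge Z$.
\end{proof}

These two lemmas are incompatible with a shortcut. If a vertical segment ends very close to the target, analyticity forces the same on a long stretch of the vertical line through it, against Lemma~\ref{lem:far}. The next statement makes this quantitative. It is proved in Appendix~\ref{app:cartan}. We denote the Lebesgue measure of a set by $|\cdot|$.

\begin{lemma}\label{lem:propagation}
Let $D:\mathbb R\to[0,\infty)$ be continuous, and let $r,R>0$ and $A\ge1$. Assume the following.
\begin{enumerate}[label=P\arabic*.,ref=P\arabic*]
\item\label{P1} For every real $s_0$, either $D\ge e^{-A}$ on $[s_0-r,s_0+r]$, or $D=|f|$ on this interval, where $f$ is holomorphic and $|f|\le1$ on the closed disc $|s-s_0|\le6r$.
\item\label{P2} Every closed interval of length $R$ contains a point at which $D\ge e^{-A}$.
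\end{enumerate}
Then, for every bounded interval $I$ and every $\eps>0$,
\begin{equation}\label{eq:propagation}
 |\{s\in I:D(s)\le\eps\}|\le1200\,(|I|+r)\,\eps^{1/B},\qquad B=A\,8^{\lceil2R/r\rceil}.
\end{equation}
\end{lemma}

\subsection{Construction of the protocols}\label{sec:protocols}

We now choose $X(t)$ first and recover the force from it. Let $X$ be piecewise smooth on a time interval, with finitely many jumps, and let $S_X$ be the flow of Eq.~\eqref{eq:relative} over that interval. It is defined on all of $\mathbb R^2$, because on each smooth piece $\zeta$ is the difference of two solutions of Eq.~\eqref{eq:plane}.

We call a map \emph{attainable in time $t$} if it is a locally uniform limit of flows $S_X$ over $[0,t]$. A locally uniform limit of such maps is again attainable in time $t$. A composition of attainable maps is attainable in the sum of their times.

\begin{lemma}\label{lem:steer}
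If $S$ is attainable in time $t_f$, then $\emin(t_f)\le\max_{z\in E}|S(z-z_0)|$ for every point $z_0$. Smooth forces suffice for this bound.
\end{lemma}

\begin{proof}
It is enough to consider $S=S_X$. Pick $z_f\in\Sigma$. Choose smooth, uniformly bounded functions $X_j$ that converge to $X$ in $L^1$, and whose values and derivatives at $0$ and $t_f$ are the positions and velocities of $z_0$ and $z_f$. Under the force $F_j=\ddot X_j+\mu h(X_j)\dot X_j+V'(X_j)$, the solution from $z_0$ has position $X_j$ and ends at $z_f$. Hence $\varphi_{F_j}(z)=z_f+S_{X_j}(z-z_0)$. Equation~\eqref{eq:relative} is polynomial in $(X,\xi,\eta)$, so Gronwall's inequality gives $S_{X_j}\to S_X$ locally uniformly.
\end{proof}

The simplest choice is to hold the reference at a large constant position $X$. We write
\begin{equation}\label{eq:rate}
 \alpha=\mu h(X),\qquad \omega^2=V''(X),\qquad
 \gamma=\tfrac1{20}\min\{\alpha,\omega^2/\alpha\}.
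\end{equation}

\begin{lemma}\label{lem:hold}
Let the oscillator be stiff or soft, and let $\zeta(0)$ range over a compact set. There is a constant $C$ such that, for every sufficiently large constant $X$,
\[
 |\zeta(t)|^2\le C\omega^2e^{-2\gamma t/3}\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
With $p=\eta+\kappa\xi$, Eq.~\eqref{eq:relative} reads $\dot\xi=p-\tilde a\xi$, $\dot p=-\tilde b\xi$. Here $\tilde a$ and $\tilde b$ are the means of $\mu h$ and $V''$ between $X$ and $X+\xi$. Suppose that $|\xi(0)|,|p(0)|\le\ell$. For large $X$, we have $\omega\ge\omega_0$ with a fixed $\omega_0>0$. Put $L^2=4\ell^2+2\ell^2/\omega_0^2+1$, and take $X$ so large that
\[
 \alpha/2\le\mu h\le2\alpha,\qquad \omega^2/2\le V''\le2\omega^2\qquad\text{on }[X-L,X+L].
\]
Consider the relative energy $H=V(X+\xi)-V(X)-V'(X)\xi+p^2/2$. While $|\xi|\le L$,
\[
 \omega^2\xi^2/4+p^2/2\le H\le\omega^2\xi^2+p^2/2,\qquad \dot H=-\tilde a\tilde b\xi^2\le0.
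\]
It follows that $\xi^2\le4H(0)/\omega^2<L^2$ at all times.

Now put $J=H-\gamma\xi p$. Since $\gamma^2\le\omega^2/400$, we have $|\gamma\xi p|\le\gamma^2\xi^2+p^2/4\le H/2$. Moreover,
\begin{align*}
 \dot J&=-\tilde a\tilde b\xi^2-\gamma p^2+\gamma\tilde a\xi p+\gamma\tilde b\xi^2\\
 &\le-\bigl(\alpha\omega^2/4-2\gamma\alpha^2-2\gamma\omega^2\bigr)\xi^2-\gamma p^2/2
 \le-\gamma H\le-\tfrac23\gamma J,
\end{align*}
because the bracket is at least $\alpha\omega^2/20\ge\gamma\omega^2$. Therefore $H(t)\le3H(0)e^{-2\gamma t/3}$, which gives the claim.
\end{proof}

For a soft oscillator, $\gamma$ stays bounded as $X\to\infty$. Only the spread in position is then erased.

\begin{lemma}\label{lem:reset}
For a soft oscillator, the map $\Pi_\tau(\xi,\eta)=(0,e^{-\kappa\tau}\eta)$ is attainable in time $\tau$, for every $\tau>0$. Moreover, $\Pi_0\circ S_X\circ\Pi_0$ is attainable in the same time as $S_X$.
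\end{lemma}

\begin{proof}
Hold the reference at a constant $X$ for a time $\tau$, with $\zeta(0)$ in a compact set. By Eq.~\eqref{eq:lipschitz}, $\|\zeta(t)\|\le L$ with $L$ independent of $X$. As $X\to\infty$, we therefore have $a\ge\alpha/2$ and, by Eq.~\eqref{eq:degrees}, $b/\alpha\to0$ uniformly. It follows that $|\xi(t)|\le Le^{-\alpha t/2}+2L/\alpha$. Hence $\xi(\tau)\to0$ and $\int_0^\tau|b\xi|\,dt\to0$, which proves the first claim. For the second, shorten the time interval of $S_X$ by $2\tau$, compose with $\Pi_\tau$ on both sides, and let $\tau\to0$.
\end{proof}

We refer to $\Pi_0$ as a \emph{reset}. Since $\Pi_\tau$ does not increase $|\zeta|$, it can also fill any spare time at the end of a protocol.

\subsection{Dichotomy and speed limit}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under the assumptions of Sec.~\ref{sec:model}, let $E$ be a non-empty compact set, and let $\Sigma$ be the limit cycle or a point.
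\begin{enumerate}[label=(\alph*)]
\item If the oscillator is stiff, then $\emin(t_f)=0$ for every $t_f>0$.
\item If the oscillator is soft, there is a constant $C$, depending only on the oscillator and on $\Sigma$, such that
\begin{equation}\label{eq:capture}
 |\{s\in I:\dist(\varphi_F(x_0,s),\Sigma)\le\eps\}|\le1200\,(1+|I|)\,\eps^{\theta},\qquad
 \theta=\exp\bigl[-e^{C(1+t_f)}\bigr],
\end{equation}
for every $t_f>0$, protocol $F$, initial position $x_0$, bounded interval $I$ and $\eps\in(0,1)$.
\item Let the oscillator be soft. Suppose that $E$ has positive area, or that $E$ contains a vertical segment of positive length, or that $\Sigma$ is a point and $E$ contains an arc of $\Gamma$ of positive length. Then there is a constant $C'$, independent of $t_f$, such that
\begin{equation}\label{eq:lower}
 \emin(t_f)\ge\exp\bigl\{-\exp\bigl[e^{C'(1+t_f)}\bigr]\bigr\}>0\qquad\text{for every }t_f>0.
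\end{equation}
\item If the oscillator is soft, there is $c>0$ such that $\emin(t_f)\le\exp(-e^{ct_f})$ for all sufficiently large $t_f$.
\end{enumerate}
\end{theorem}

In particular, a compact set of positive area has a shortcut to the limit cycle if and only if $\deg V''>\deg h$. In the situation of part (c), there are constants $c_1,c_2>0$ such that, for small $\eps$,
\begin{equation}\label{eq:speedlimit}
 c_1\log\log\log(1/\eps)\le t_{\min}(\eps)\le c_2\log\log(1/\eps).
\end{equation}

\begin{proof}
(a) For a stiff oscillator, both $\alpha$ and $\omega^2/\alpha$ grow at least as $X^2$, while $\omega^2$ grows polynomially. The bound of Lemma~\ref{lem:hold} at $t=t_f$ thus tends to zero as $X\to\infty$. Lemma~\ref{lem:steer} gives the result.

(b) The target is a point or an embedded, closed, real-analytic curve. The squared distance to it is real-analytic near it, by the analytic inverse function theorem applied to normal coordinates. By compactness, there is $\delta\in(0,1/e)$ such that this function extends holomorphically, with modulus at most one, to the complex ball of radius $4\delta$ about each point of $\Sigma$.

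We apply Lemma~\ref{lem:propagation} to $D(s)=\dist(\varphi_F(x_0,s),\Sigma)^2$, with
\begin{equation}\label{eq:parameters}
 r=\frac{\delta}{6}e^{-\lambda t_f},\qquad A=2\log\frac1\delta,\qquad
 R=(M+\diam\Sigma+2)\,e^{(\kappa+1)t_f}.
\end{equation}
By Lemma~\ref{lem:analytic}, $\varphi_F(x_0,s)$ is holomorphic on the disc $|s-s_0|\le6r$ and stays within $\delta$ of $\varphi_F(x_0,s_0)$. If the latter point is at a distance at least $2\delta$ from $\Sigma$, then $D\ge\delta^2=e^{-A}$ on $[s_0-r,s_0+r]$. Otherwise, the image of the disc lies in one of the complex balls, and composition with the extended squared distance gives the function $f$. This verifies \ref{P1}.

By Lemma~\ref{lem:far}, the images of the endpoints of an interval of length $R$ are at least $\diam\Sigma+2$ apart. One of these endpoints therefore has $D\ge1$, which verifies \ref{P2}. Since $R/r$ is a constant times $e^{(\lambda+\kappa+1)t_f}$, we have $B\le\exp[e^{C(1+t_f)}]$ for a suitable $C$. Equation~\eqref{eq:propagation}, used at the level $\eps^2$, yields Eq.~\eqref{eq:capture}.

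(c) Suppose that a protocol brings all of $E$ within $\eps<1$ of $\Sigma$. If $E$ contains a vertical segment, Eq.~\eqref{eq:capture} gives $\eps^\theta\ge c_E$, where $c_E>0$ depends only on $E$. If $E$ has positive area, the same follows by integrating Eq.~\eqref{eq:capture} over $x_0$. In both cases $\eps\ge c_E^{1/\theta}$, which implies Eq.~\eqref{eq:lower}.

Now let $\Sigma=\{z_f\}$, and let $E$ contain an arc of $\Gamma$. The closed region enclosed by $\Gamma$ has positive area. Let $\eps_0$ be the bound \eqref{eq:lower} for that region, with the constant enlarged so that $\eps_0\le\delta$. Since $\varphi_F$ is open, the maximum of $|\varphi_F-z_f|$ over the region is attained on $\Gamma$. Denote the periodic solution by $z_{\LC}(s)$, and put
\[
 D(s)=|\varphi_F(z_{\LC}(s))-z_f|^2 .
\]
This function satisfies \ref{P2}, with $R$ equal to the period and $A=2\log(1/\eps_0)$. Being analytic and periodic, $z_{\LC}$ extends to a complex strip on which its derivative is bounded. The argument of part (b) then gives \ref{P1}, with $r$ a constant times $e^{-\lambda t_f}$. Once more, $B\le\exp[e^{C(1+t_f)}]$ for some $C$. Applying Eq.~\eqref{eq:propagation} to the parameter interval of the arc gives Eq.~\eqref{eq:lower}, with a larger constant.

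(d) Choose the origin of time on $\Gamma$ at a maximum of $x$, so that $\dot z_{\LC}(0)$ is vertical. Let $t_\Gamma>0$ be a later time at which $y$ is extremal, so that $\dot z_{\LC}(t_\Gamma)$ is horizontal. Take as $X$ the position along this arc. The non-zero vector $\dot z_{\LC}(t)$ solves the linearisation of Eq.~\eqref{eq:relative} at $\zeta=0$. Hence the derivative of $S_X$ at the origin sends vertical vectors to horizontal ones.

The smooth map $G=\Pi_0\circ S_X\circ\Pi_0$ therefore vanishes at the origin together with its derivative. For some $C_1\ge1$, we get $|G(\zeta)|\le C_1|\zeta|^2$ whenever $|\zeta|\le1$. By Lemma~\ref{lem:reset}, $G$ is attainable in time $t_\Gamma$.

By Lemma~\ref{lem:hold}, a first stage of some fixed duration $t_0$ brings the whole ensemble to $|\zeta|\le1/(eC_1)$. After $j$ applications of $G$, we have $C_1|\zeta|\le\exp(-2^j)$. We take $j=\lfloor(t_f-t_0)/t_\Gamma\rfloor$, fill the remaining time with $\Pi_\tau$, and apply Lemma~\ref{lem:steer}.
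\end{proof}

\section{The van der Pol oscillator}\label{sec:vdp}

For the van der Pol oscillator, $\kappa=0$, $P=\mu(x^3/3-x)$ and $b=1$. For real $\xi$,
\begin{equation}\label{eq:a-vdp}
 a=\mu\Bigl[\Bigl(X+\frac\xi2\Bigr)^2+\frac{\xi^2}{12}-1\Bigr]\ge\mu\Bigl(\frac{\xi^2}{12}-1\Bigr).
\end{equation}
Equality holds when the two oscillators have opposite positions. This allows us to solve the optimal control problem exactly over a first range of times.

\subsection{Minimum error and threshold time}

Let $(x_s(t),y_s(t))$ be the undriven solution that starts at $(0,s)$. Let $\sigma$ solve $\ddot\sigma-\mu\dot\sigma+\sigma=0$, with $\sigma(0)=1$ and $\dot\sigma(0)=0$. The ratio $w_0=-\dot\sigma/\sigma$ obeys $\dot w_0=1+\mu w_0+w_0^2$, so the first zero of $\sigma$ is
\begin{equation}\label{eq:tstar}
 t_*=\int_0^\infty\frac{dw}{1+\mu w+w^2}.
\end{equation}
For $\mu<2$, this equals $\arccos(\mu/2)/\sqrt{1-\mu^2/4}$. We also define $\beta>0$ by $\beta^2=e^{\mu t_*}(e^{2\mu t_*}-1)/6$.

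\begin{theorem}\label{thm:vdp}
For the van der Pol oscillator, let $E$ be any closed disc of radius $s>0$ in the Li\'enard plane, and let $\Sigma$ be any point.
\begin{enumerate}[label=(\alph*)]
\item For $0<t_f\le t_*$,
\begin{equation}\label{eq:exact}
 \emin(t_f)=y_s(t_f).
\end{equation}
As $s\to0$, this is $\sigma(t_f)s+O(s^3)$ for $t_f<t_*$, and it is of exact order $s^3$ for $t_f=t_*$.
\item If $t_f\ge kt_*$ for an integer $k\ge1$, then $\emin(t_f)\le\beta^{-1}(\beta s)^{3^k}$.
\item There is an absolute constant $C$ such that, if $\mu(1+t_f)\le1$ and $s\le1$,
\begin{equation}\label{eq:weak}
 \emin(t_f)\ge\bigl(\sqrt\mu\,s/1800\bigr)^{\exp[C(1+t_f)^2]}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
Consider two solutions with $\xi(0)=0$ and $\eta(0)=2s$, under any protocol. While $\eta>0$, put $w=\xi/\eta$ and $\nu=-\log\eta$. Then $\dot w=1-aw+w^2$, so $w>0$ for $t>0$. Equation~\eqref{eq:a-vdp} gives
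\begin{equation}\label{eq:cooperative}
 \dot w\le1+\mu w+w^2-\frac{\mu}{12}w^3e^{-2\nu},\qquad \dot\nu=w.
\end{equation}
Dropping the last term in the inequality shows that $w\le w_0$. Hence $\eta\ge2s\sigma>0$ on $[0,t_*)$.

Equality holds in Eq.~\eqref{eq:cooperative} for the undriven pair $\pm(x_s,y_s)$. For $w\ge0$, the first right hand side is non-decreasing in $\nu$, and the second is increasing in $w$. Kamke's comparison theorem\cite{Walter} states that a subsolution of such a cooperative system stays, componentwise, below the solution with the same initial data. For the component $\nu$, this means
\begin{equation}\label{eq:pair}
 \eta(t)\ge2y_s(t)\ge0\qquad\text{for }0\le t\le t_*,
\end{equation}
where the endpoint follows by continuity. We apply this to the top and bottom points of the disc. One of them ends at a distance at least $y_s(t_f)$ from the target.

Conversely, $S_X$ is the undriven flow when $X\equiv0$. By Lemma~\ref{lem:reset}, the map
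\begin{equation}\label{eq:twopulse}
 \Pi_0\circ S_{X\equiv0}\circ\Pi_0:\ (\xi,\eta)\mapsto(0,y_\eta(t_f))
\end{equation}
is attainable in time $t_f$. The function $\eta\mapsto y_\eta(t_f)$ is odd, and it is non-decreasing by Eq.~\eqref{eq:pair}. Lemma~\ref{lem:steer}, with $z_0$ the centre of the disc, completes the proof of Eq.~\eqref{eq:exact}.

The undriven solution satisfies $\ddot y_s-\mu\dot y_s+y_s=\mu x_s^3/3$. Variation of constants gives
\begin{equation}\label{eq:duhamel}
 y_s(t)=s\sigma(t)-\frac\mu3\int_0^t\dot\sigma(t-t')\,x_s^3(t')\,dt'.
\end{equation}
The behaviour for small $s$ follows, because $x_s=-s\dot\sigma+O(s^3)$ and $\dot\sigma<0$ on $(0,t_*)$. Next, both $x_s^2+y_s^2$ and $\sigma^2+\dot\sigma^2$ grow at a relative rate of at most $2\mu$. Thus $|x_s|\le|s|e^{\mu t}$ and $|\dot\sigma|\le e^{\mu t}$. Equation~\eqref{eq:duhamel} then gives $\beta|y_s(t_*)|\le(\beta|s|)^3$ for all real $s$. Part (b) follows by applying the map \eqref{eq:twopulse} $k$ times, with duration $t_*$ each, and filling the remaining time with $\Pi_\tau$.
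\end{proof}

\subsection{Small damping}

Part (c) concerns the regime in which shortcuts are most useful, that of connection times shorter than the natural relaxation time, which is of order $1/\mu$. There, the flow stretches distances by a bounded factor only, and one of the exponentials in Eq.~\eqref{eq:lower} becomes a square.

\begin{proof}[Proof of (c)]
Put $\tau=1+t_f$ and $\varrho=(\mu\tau)^{-1/2}\ge1$. Let $x_0$ be the position of the centre of the disc, and let $y_f$ be the second coordinate of the target. Denote by $Y(v)$ the second coordinate of $\varphi_F(x_0,v)$. We apply Lemma~\ref{lem:propagation} to $D(v)=|Y(v)-y_f|/(3\varrho)$, with
\[
 r=\varrho/24,\qquad A=2,\qquad R=20\tau^2\varrho .
\]

For complex $\xi$, we have $\re a\ge-\mu(1+|\xi|^2/3)$. The quantity $N=|\xi|^2+|\eta|^2$ obeys $\dot N=-2|\xi|^2\re a$. Hence $\dot N\le8N/(3\tau)$ as long as $N\le\varrho^2$. Since $e^{8/3}<16$, the function $Y$ is holomorphic on the disc $|v-v_0|\le\varrho/4=6r$ about any real $v_0$, and $|Y(v)-Y(v_0)|\le\varrho$ there. If $|Y(v_0)-y_f|\ge2\varrho$, then $D\ge1/3$ on $[v_0-r,v_0+r]$. Otherwise, $f=(Y-y_f)/(3\varrho)$ has $|f|\le1$ on the disc. This verifies \ref{P1}.

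Now take a real pair with $\xi(0)=0$ and $\eta(0)=R$. Then $\dot N\le2\mu N$, so $|\eta|\le3R$. The value $L=10\tau\varrho$ is never reached by $|\xi|$, because at that value Eq.~\eqref{eq:a-vdp} would give
\[
 \frac{d|\xi|}{dt}\le3R+\mu L-\frac{\mu L^3}{12}\le\Bigl(60+10-\frac{1000}{12}\Bigr)\tau^2\varrho<0.
\]
Therefore $\eta(t_f)\ge R-Lt_f\ge10\varrho$. One of the two points has $D\ge1$, which verifies \ref{P2}.

Suppose that the disc ends within $\eps$ of the target. Equation~\eqref{eq:propagation}, applied to its vertical diameter, gives
\[
 2s\le3600\,\varrho\,\bigl[\eps/(3\varrho)\bigr]^{1/B},\qquad B=2\cdot8^{\lceil960\tau^2\rceil}.
\]
Equation~\eqref{eq:weak} follows from $1\le\varrho\le\mu^{-1/2}$.
\end{proof}

\subsection{Physical interpretation of the results}\label{sec:interpretation}

The optimum in Eq.~\eqref{eq:exact} is approached by a protocol with three stages. A brief excursion to large $x$ exposes the ensemble to a strong damping, which flattens it onto a vertical segment. The segment is then centred on the unstable equilibrium, where it rotates fastest, and evolves freely. A second excursion removes its horizontal extent, and the ensemble is delivered to the target. At $t_f=t_*$, the rotated segment is horizontal to first order. Its cubic bending remains, and Theorem~\ref{thm:main} shows that no protocol of finite duration can remove the residual error altogether.

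This error falls very fast. For $\mu=0.1$, one has $t_*\simeq1.52$ and $\beta\simeq0.263$. By Theorem~\ref{thm:vdp}(b), a disc of radius $2$ can be brought within $2\times10^{-7}$ of a chosen point of the cycle by $t_f=4.6$. The natural relaxation time is about $40$.\cite{RM24} Our general lower bound is thus a statement of principle, like the unattainability of zero temperature, and its constants are not meant to be practical.

The obstruction is not visible on finitely many initial points. Take a finite set $E$ for the van der Pol oscillator, with one of its members as the reference. Lemma~\ref{lem:hold} makes all the differences as small as we wish. For small $\eta\neq0$, the function $y_\eta(t)$ vanishes at a time close to $t_*$, because $\sigma$ changes sign there. With this duration, the map \eqref{eq:twopulse} merges one more member with the reference, and it enlarges the other differences by at most a fixed factor. Repeating the step gives a shortcut of finite duration for $E$.

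Analyticity is essential too. Modify $h=x^2-1$ smoothly on a small neighbourhood of the origin, so that $h=-1$ close to $x=0$. The proofs of Lemmas~\ref{lem:steer}--\ref{lem:reset} still apply. The flow is now linear near the origin, so $y_\eta(t_*)=0$ for all small $\eta$. Every compact set then has a shortcut of finite duration to any point.

Lastly, Eq.~\eqref{eq:capture} tells how much must be known about the initial state of a soft oscillator. Let that state be uniformly distributed on a compact set of positive area. Suppose that a measurement, which leaves the state unchanged, selects one of $n$ protocols of duration $t_f$. By the union bound, the probability of ending within $\eps$ of the limit cycle is at most $Cn\eps^\theta$. A success probability of one half thus requires
\begin{equation}
 \log_2n\ge\theta\log_2(1/\eps)-O(1).
\end{equation}
Conversely, $n=O(1/\eps)$ suffices: one locates $y$ in an interval of length $\eps$ and applies $\Pi_{t_f}$. At a fixed duration, the number of bits needed is therefore of exact order $\log(1/\eps)$ for a soft oscillator. For a stiff one, it is zero.

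\section{Generalisation of the results}\label{sec:general}

\subsection{Networks of oscillators}

Consider $n$ van der Pol oscillators, with arbitrary linear couplings and a separate force on each,
\begin{equation}
 \ddot x_i+\mu_i(x_i^2-1)\dot x_i+\sum_{j=1}^n\bigl(G_{ij}\dot x_j+K_{ij}x_j\bigr)=F_i(t),\qquad\mu_i>0.
\end{equation}
Let the target be a compact real-analytic submanifold of $\mathbb R^{2n}$ without boundary, for instance a periodic orbit. Then the lower bound \eqref{eq:lower} holds for every compact set of positive volume.

To see this, put $y_i=\dot x_i+\mu_i(x_i^3/3-x_i)+(Gx)_i$. The relative motion obeys
\[
 \dot\xi_i=\eta_i-a_i\xi_i-(G\xi)_i,\qquad\dot\eta=-K\xi,
\]
with $a_i$ as in Eq.~\eqref{eq:a-vdp}. We use $\ell^1$ norms. For complex data with $\|\xi\|\le1$, we have $\re a_i\ge-4\mu_i/3$, which gives Lemma~\ref{lem:analytic} with a new constant $\lambda$. For real data, $Z=\|\eta\|-\|\xi\|$ satisfies
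\[
 \dot Z\ge-Z+\sum_i\bigl(a_i-1-\|G\|-\|K\|\bigr)|\xi_i|\ge-Z-M
\]
for a constant $M$, by Eq.~\eqref{eq:a-vdp}. This replaces Lemma~\ref{lem:far}. The proof of Eq.~\eqref{eq:capture} now applies along every line parallel to the $y_1$ axis. Integration over the other coordinates gives the claim.

\subsection{Noisy oscillator}

In the presence of noise, the long-time state is a stationary distribution, which is the usual target of a swift state-to-state transformation.\cite{SST} We consider
\begin{equation}\label{eq:noisy}
 dx=\bigl[y-\mu(x^3/3-x)\bigr]dt,\qquad dy=(-x+F)\,dt+\sqrt{2\Theta}\,dW,
\end{equation}
where $\Theta>0$ and $W$ is a standard Brownian motion. Let $\rho_{\rm st}$ be a stationary distribution for $F=0$, whose existence is known.\cite{Wu} Let $\rho_t$ be the distribution at time $t$ under a deterministic protocol, and let $d_{\rm TV}$ denote the total variation distance. The mechanism of Lemma~\ref{lem:far} now gives a much stronger speed limit, which holds even for a known initial point.

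\begin{theorem}\label{thm:noise}
If $\rho_0$ has compact support, there is a constant $C$, independent of $t_f$ and of the deterministic protocol, such that
\begin{equation}
 d_{\rm TV}(\rho_{t_f},\rho_{\rm st})\ge\exp\bigl[-C(1+t_f)^2\bigr].
\end{equation}
An accuracy $\eps\in(0,1)$ therefore requires $t_f\ge\sqrt{C^{-1}\log(1/\eps)}-1$.
\end{theorem}

\begin{proof}
Take two independent copies of Eq.~\eqref{eq:noisy} with the same protocol, extended by zero after $t_f$. Their difference obeys
\[
 \dot\xi=\eta-a\xi,\qquad\eta(t)=\eta(0)-\int_0^t\xi\,dt'+\mathcal B(t),
\]
where $\mathcal B$ is a Brownian motion of variance $4\Theta t$, independent of the initial data. Fix $\ell$ so that the event $|\zeta(0)|\le\ell$ has probability one under $\rho_0\otimes\rho_0$, and at least one half under $\rho_{\rm st}\otimes\rho_{\rm st}$.

On that event, consider a time interval $[0,T]$ with $T\ge1$. Let $\eta^*$ and $\mathcal B^*$ be the maxima of $|\eta|$ and $|\mathcal B|$ over it. Equation~\eqref{eq:a-vdp} gives $d|\xi|/dt\le\eta^*+\mu|\xi|-\mu|\xi|^3/12$. Hence $|\xi|\le C_0(1+\eta^*)^{1/3}$. By Young's inequality,
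\[
 |\eta(t)-\mathcal B(t)|\le\ell+C_0T(1+\eta^*)^{1/3}\le\eta^*/5+C_0'T^{3/2}.
\]
This implies $\eta^*\le\frac54(\mathcal B^*+C_0'T^{3/2})$, and therefore
\begin{equation}\label{eq:pathwise}
 |\eta(t)-\mathcal B(t)|\le\mathcal B^*/4+C_1T^{3/2}\qquad\text{for }0\le t\le T.
\end{equation}
The constant $C_1\ge1$ depends only on $\mu$ and $\ell$.

Put $\tau=1+t_f$ and $R=q\tau^{3/2}$, where $q\ge4C_1$ will be chosen below. For the driven pair, take $T=\tau$. By Eq.~\eqref{eq:pathwise}, the event $\eta(t_f)\ge R$ requires $\mathcal B^*\ge R/2$. The Gaussian maximal inequality gives
\begin{equation}\label{eq:driven-tail}
 (\rho_{t_f}\otimes\rho_{t_f})(\eta\ge R)\le2\exp\bigl[-q^2\tau^2/(32\Theta)\bigr].
\end{equation}

For the undriven stationary pair, take $T=q^{2/3}\tau$, so that $T^{3/2}=R$. Put $m=2(1+C_1)$. If $\mathcal B(T)\ge mR$ and $\mathcal B^*\le2mR$, Eq.~\eqref{eq:pathwise} gives $\eta(T)\ge R$. Both conditions hold when
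\[
 mR\le\mathcal B(T)\le\tfrac32mR,\qquad
 \max_{t\le T}|\mathcal B(t)-t\mathcal B(T)/T|\le\tfrac12mR.
\]
These two events are independent. Since $R\ge\sqrt T$, Brownian scaling bounds the probability of the second from below by a positive constant. The Gaussian density bounds that of the first from below by $\exp(-C_2R^2/T)$, for a constant $C_2$. As $R^2/T=q^{4/3}\tau^2\ge1$, stationarity yields
\begin{equation}\label{eq:stationary-tail}
 (\rho_{\rm st}\otimes\rho_{\rm st})(\eta\ge R)\ge\exp\bigl(-C_3q^{4/3}\tau^2\bigr),
\end{equation}
with $C_3$ independent of $q$ and $\tau$.

We fix $q$ so large that the right hand side of Eq.~\eqref{eq:driven-tail} is at most half that of Eq.~\eqref{eq:stationary-tail}, for all $\tau\ge1$. The two probabilities differ by at most $2d_{\rm TV}(\rho_{t_f},\rho_{\rm st})$, and the theorem follows.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusions}

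We have determined which of the polynomial Li\'enard oscillators of Sec.~\ref{sec:model} admit a shortcut to their limit cycle from a region of initial states. They are those with $\deg V''>\deg h$, and for them any positive duration is enough. For the others, van der Pol's among them, no finite duration is. The resulting speed limit relates time to accuracy. It differs from those of Refs.~\onlinecite{RM24} and~\onlinecite{RM25} in that neither the work nor the strength of the force enters it.

The rate at which the minimum time diverges remains open, since the two sides of Eq.~\eqref{eq:speedlimit} differ by one logarithm. For the weakly damped van der Pol oscillator and a point target, Theorem~\ref{thm:vdp} narrows the gap. When $\mu(1+t_f)\le1$, the error for a small disc lies between powers of its radius with exponents $\exp[C(1+t_f)^2]$ and $3^{\lfloor t_f/t_*\rfloor}$. We have proved that resets and free evolution are optimal only up to $t_*$, and we do not know whether the bound of Theorem~\ref{thm:noise} is sharp.

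Our lower bounds apply, in particular, to bounded forces. Our protocols, however, approach their limiting performance only as the force grows without bound. A natural next step is to find the joint trade-off between time, accuracy and force for an ensemble.

\appendix

\section{Propagation of smallness}\label{app:cartan}

Here we prove Lemma~\ref{lem:propagation}. We use the classical minimum modulus theorem that follows from Cartan's lemma (Ref.~\onlinecite{Levin}, Chap.~I, Theorem~11). Let $g$ be holomorphic on $|s|\le2er$, with $g(0)=1$ and $|g|\le\mathcal M$, and let $0<\vartheta\le1$. Then, on $|s|\le r$ and outside a family of discs whose radii sum to at most $4\vartheta r$,
\begin{equation}
 \log|g(s)|\ge-\Bigl(2+\log\frac{3e}{2\vartheta}\Bigr)\log\mathcal M.
\end{equation}

Suppose that $D(s_0)\ge e^{-A'}$ for some $A'\ge A$. We claim that
\begin{equation}\label{eq:local}
 \bigl|\{s\in[s_0-r,s_0+r]:D(s)\le e^{-(5+u)A'}\}\bigr|\le8re^{-u}\qquad\text{for all }u\ge0.
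\end{equation}
Under the first alternative of \ref{P1}, this set is empty. Under the second, we apply the theorem to $g(s)=f(s_0+s)/f(s_0)$, with $\mathcal M=e^{A'}$ and $\vartheta=e^{-u}$. This is allowed because $2e<6$. Outside the exceptional discs, we obtain
\[
 \log|f|\ge-[3+\log(3e/2)+u]A'>-(5+u)A'.
\]
The discs cover a length of at most $8re^{-u}$ of the real axis, which proves the claim.

For $u=3$, the right hand side of Eq.~\eqref{eq:local} is less than $r/2$. Each of the intervals $[s_0-r,s_0-r/2]$ and $[s_0+r/2,s_0+r]$ thus contains a point with $D\ge e^{-8A'}$. We can therefore move in either direction, by a distance between $r/2$ and $r$, at the cost of multiplying $A'$ by $8$.

Let $s_1$ be any real number. By \ref{P2}, there is a point within a distance $R$ of $s_1$ at which $D\ge e^{-A}$. After at most $\lceil2R/r\rceil$ moves towards $s_1$, we reach a point $s_0$ with $|s_0-s_1|\le r/2$ and $D(s_0)\ge e^{-B}$. We write $\eps=e^{-(5+u)B}$ and use Eq.~\eqref{eq:local} with $A'=B$. This gives
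\[
 |\{s\in[s_1-r/2,s_1+r/2]:D(s)\le\eps\}|\le8e^5r\,\eps^{1/B},
\]
a bound that is trivial when $u<0$. The interval $I$ is covered by at most $|I|/r+1$ intervals of length $r$, and $8e^5<1200$. Equation~\eqref{eq:propagation} follows.

\end{document}
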